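# Changes invisible at every lag: identification of linear time series via joint characteristic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on the joint characteristic function of a time series and its lagged value, such as the segmentation procedure NP-MOJO, see a process only through its bivariate distributions. We determine which changes between two non-Gaussian linear processes preserve all of these distributions. The filters may have infinite order, the innovation law may change, and the variance may be infinite. Under mild regularity conditions, and outside a narrow class of innovations that contains the stable laws, every such change keeps the innovation law and reverses finite patterns shared by all level sets of the filter. In particular, a single coefficient of untied modulus makes every change visible. We also classify the invisible changes between causal filters with symmetric stable innovations, where new ones appear, even between invertible ARMA(1,1) processes. Finally, trivariate distributions determine the filter for stable and non-stable innovations alike.

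## 1 Introduction

Many nonparametric tools for time series are built on the laws of the pairs $(X_t,X_{t+\ell})$. Examples are the generalised spectrum (Hong, 1999) and the copula spectrum (Dette et al., 2015). McGonigle and Cho (2025) use these laws for data segmentation. Their procedure, NP-MOJO, is consistent provided that each change is detectable at one of the lags in use. Whether any such lag exists depends on the adjacent segments, and is left as an assumption.

For non-Gaussian linear processes, identification is well understood when higher-dimensional laws are available. Lii and Rosenblatt (1982) recover the filter from a polyspectrum, and Findley (1986) and Cheng (1992) prove uniqueness of the moving average representation.

Results for pairs are more specialised. Giannakis and Mendel (1989) use autocovariances and diagonal cumulant slices in models of finite order. Velasco (2022) estimates parametric filters through the pairwise independence of residuals, under moment conditions. Closest to our problem, Goto and Bernard (2026) prove identifiability from the generalised spectrum for several first-order models, including Cauchy MA(1) and AR(1), and assume it in their general theory.

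We ask which changes between linear processes are invisible at every lag. Theorem 1 gives a necessary and sufficient condition for two-sided filters of infinite order, with both innovation laws unknown. It excludes innovations with an exact scaling property. Theorem 2 shows that, for causal filters, such innovations can hide further changes only in the signs of the coefficients, and it describes all of these changes in the symmetric stable case. Theorem 3 shows that triples remove the ambiguity. We know of no earlier classification of this kind.

The proofs build on two classical ideas. One is Linnik's transform method for identically distributed linear forms (Kagan et al., 1973, Chapter 2). The other is the description of finite sets with equal differences, called homometric sets, by reversal of a polynomial factor (Rosenblatt and Seymour, 1982). Our problem leads to infinite weighted sets, to which that factorisation does not apply. A main step is to prove that only a finite factor can be reversed.

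## 2 Model and measure of discrepancy

Let the stationary processes before and after a change point be

$$X_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j},\qquad Y_t=\sum_{j\in\mathbb Z}b_j\eta_{t-j},$$

where $a,b$ are non-zero real sequences and each of $\{\varepsilon_t\}$, $\{\eta_t\}$ is i.i.d. and real-valued. Replacing $(b,\eta)$ by $(\lambda b,\eta/\lambda)$ with $\lambda\ne0$ does not alter $Y$. We call this *rescaling*.

The discrepancy of McGonigle and Cho (2025) at lag $\ell$ is

$$d_\ell=\iint\left|\mathbb E e^{\imath(uX_0+vX_\ell)}-\mathbb E e^{\imath(uY_0+vY_\ell)}\right|^2w(u,v)\,du\,dv,$$

with $w$ integrable and positive almost everywhere. We call the change *invisible* if $d_\ell=0$ for all $\ell\ge0$. Equivalently, $(X_0,X_\ell)\overset d=(Y_0,Y_\ell)$ for all $\ell\in\mathbb Z$.

We encode the level sets of a filter by Laurent polynomials:

$$S^a_c(z)=\sum_{j:\,a_j=c}z^j\quad(c\neq0),\qquad M^a_c=S^a_c+S^a_{-c},\quad D^a_c=S^a_c-S^a_{-c}\quad(c>0).$$

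Write $U^*(z)=U(1/z)$. A *flip* is a rational function $\Theta=\pm z^kU^*/U$, where $k\in\mathbb Z$ and $U\ne0$ is a Laurent polynomial with integer coefficients. Consider two relations between filters.

- **(F1)** For some flip $\Theta$, we have $S^b_c=\Theta S^a_c$ for all $c\ne0$.
- **(F2)** For some flips $\Theta_0,\Theta_1$, we have $M^b_c=\Theta_0M^a_c$ and $D^b_c=\Theta_1D^a_c$ for all $c>0$.

Thus (F1) is the case $\Theta_0=\Theta_1$ of (F2).

**Lemma 1.** Under (F1), the non-zero pairs $(a_j,a_{j+\ell})$ and $(b_j,b_{j+\ell})$ form the same multiset for each $\ell$. Under (F2), this holds after each pair is identified with its negative. Hence, if $\varepsilon_0\overset d=\eta_0$, the change is invisible under (F1), and also under (F2) when $\varepsilon_0$ is symmetric.

**Example 1.** For $|\rho|<1$, the processes

$$X_t=\rho X_{t-4}+\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-3},\qquad Y_t=\rho Y_{t-4}+\varepsilon_t+\varepsilon_{t-2}+\varepsilon_{t-3}$$

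satisfy (F1) with $U=1+z+z^3$. The change is invisible whatever the innovation law. The filters $(1,1,-1)$ and $(1,-1,-1)$ satisfy (F2) but not (F1).

Lemma 1 is elementary. Our concern is its converse.

## 3 Classification of invisible changes

### 3.1 General innovations

Let $\phi$ be the characteristic function of $\varepsilon_0$, and put $f_0=\log|\phi|$ near zero.

**Assumption 1.** The variable $\varepsilon_0$ is neither Gaussian nor constant. For some $0<\kappa<\nu\le2$,

$$\sum_j(|a_j|^\kappa+|b_j|^\kappa)<\infty,\qquad \mathbb E|\varepsilon_0|^\nu+\mathbb E|\eta_0|^\nu<\infty,$$

and both innovations are centred if $\nu>1$.

**Assumption 2.** (i) Either $\phi$ has no real zeros, or $\mathbb Ee^{c|\varepsilon_0|}<\infty$ for some $c>0$. (ii) The function $\sum_ja_jz^j$ is non-zero almost everywhere on the unit circle.

Assumption 1 allows ARMA filters with a moment of any positive order, and stationary fractionally integrated filters with finite variance. Assumption 2 is used only to identify the innovation law. Its second part holds for every causal filter, whose transfer function lies in the Hardy space $H^2$.

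**Assumption 3.** There are no $r,\vartheta\in(0,1)$ such that $f_0(rt)-\vartheta f_0(t)$ is a polynomial near zero.

Stable laws violate Assumption 3. Every non-Gaussian law with all moments satisfies it. Otherwise $\varepsilon_0-\varepsilon_1$ would have finitely many non-zero cumulants, contradicting the theorems of Marcinkiewicz and Cramér (Lukacs, 1970). Student's $t_n$ satisfies it for $n\ne1$, since $f_0$ is analytic on $(0,\infty)$ and equals $-\sqrt n\,t+\frac{n-1}2\log t+O(1)$ at infinity.

**Theorem 1.** Let Assumptions 1–3 hold. The change is invisible if and only if, after rescaling, there are constants $\mu,\mu'$ (both zero if $\nu>1$) such that

$$\varepsilon_0-\mu\overset d=\eta_0-\mu',\qquad \sum_j\mu a_j=\sum_j\mu'b_j,$$

and either (F1) holds, or (F2) holds and $\varepsilon_0-\mu$ is symmetric.

Thus a change in the shape of the innovation law cannot be masked by a change of filter. Moreover, the same flips must act on every level set, which is very restrictive.

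**Corollary 1.** Let Assumptions 1–3 hold. Given $X$, only finitely many laws of the process $Y$ give an invisible change. An invisible change forces $Y\overset d=X$ as processes if either

1. some $c>0$ equals $|a_j|$ for exactly one $j$, or
2. both filters are causal and minimum phase, that is, their transfer functions are outer.

### 3.2 Extension to stable innovations

Both criteria in Corollary 1 fail without Assumption 3.

**Example 2.** Let $\phi(t)=e^{-|t|^\alpha}$ with $0<\alpha<2$, put $\rho=2^{-1/\alpha}$, and consider

$$X_t-\rho X_{t-1}=\varepsilon_t-2\rho\varepsilon_{t-1},\qquad Y_t+\rho Y_{t-1}=\varepsilon_t+2\rho\varepsilon_{t-1}.$$

Here $a=(1,-\rho,-\rho^2,\ldots)$ and $b_j=(-1)^ja_j$. Since $\sum_{j\ge1}\rho^{j\alpha}=1$, for $\ell\ge1$ we have

$$\sum_j|ua_j+va_{j+\ell}|^\alpha=(2-2^{1-\ell})|v|^\alpha+|u-\rho^\ell v|^\alpha+|u+\rho^\ell v|^\alpha .$$

This is even in $v$, and passing from $a$ to $b$ replaces $v$ by $(-1)^\ell v$. The change is therefore invisible. Yet the non-zero moduli $|a_j|$ are all distinct, and both models are invertible when $\alpha<1$.

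The next theorem shows that the factor 2 in this example is forced.

**Theorem 2.** Let Assumptions 1 and 2(i) hold, and let $a_j=b_j=0$ for $j<0$. If the change is invisible, then after rescaling either the condition in Theorem 1 holds, or $a$ has infinite support and the following hold for some $\rho\in(0,1)$.

**(a)** The function $f_0(t)-4f_0(\rho^2t)$ is a polynomial near zero.

**(b)** For some flip $\Theta_0$, we have $M^b_c=\Theta_0M^a_c$ for all $c>0$.

**(c)** There are integer Laurent polynomials $V_0,V_1,V_2$, not all zero, and a monomial $\pm z^k$ such that, for all $c>0$,

$$V_0D^b_c+V_1D^b_{c/\rho}+2V_2D^b_{c/\rho^2}=\pm z^k\left(V_2^*D^a_c+V_1^*D^a_{c/\rho}+2V_0^*D^a_{c/\rho^2}\right).$$

If both innovations are symmetric $\alpha$-stable, the change is invisible if and only if, after rescaling, $\varepsilon_0\overset d=\eta_0$ and (b) and (c) hold with $\rho=2^{-1/\alpha}$.

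Example 2 corresponds to $(V_0,V_1,V_2)=(1,-z,-z^2)$. For other laws violating Assumption 3, Theorem 2 gives necessary conditions only. We do not classify two-sided filters when Assumption 3 fails.

### 3.3 Identification via trivariate distributions

**Theorem 3.** Let Assumption 1 hold, and suppose that $(X_0,X_k,X_\ell)\overset d=(Y_0,Y_k,Y_\ell)$ for all $k,\ell$. Then $b$ is a scaled translate of $a$. If Assumption 2 also holds, then $Y\overset d=X$ as processes.

Recovery from triple correlations is a classical idea (Adler and Konheim, 1962). For linear processes it is usually implemented through the bispectrum, which needs a non-zero third cumulant (Lii and Rosenblatt, 1982; Iglói and Terdik, 2013). Theorem 3 also covers symmetric and heavy-tailed innovations.

## 4 Implications for NP-MOJO

Consider a fixed finite number of univariate linear segments, with adjacent segments differing in law and satisfying Assumptions 1–3. Assumption 5 of McGonigle and Cho (2025) requires each change to be detectable at some lag in a finite set. Such a set exists exactly when no change has the form in Theorem 1. In particular, it exists if every filter has a coefficient of untied modulus, or if every filter is minimum phase. For the non-Gaussian changes in Examples 1 and 2, the discrepancy is zero for every choice of lag and weight.

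Theorem 3 provides a remedy. Applied at lag $\ell$ to the bivariate series $(X_t,X_{t+k})$, NP-MOJO compares laws that include that of $(X_t,X_{t+k},X_{t+\ell})$. Under Assumptions 1 and 2, every change in law then has positive discrepancy for some $(k,\ell)$. These are statements about identification, and they do not bound the size of the discrepancy or the lags needed.

# Appendices

## A Proofs of main results

### A.1 Proof of Lemma 1

For $x,y\ne0$, the number of $j$ with $(a_j,a_{j+\ell})=(x,y)$ is the coefficient of $z^\ell$ in $(S^a_x)^*S^a_y$. Since $\Theta\Theta^*=1$, it is preserved under (F1). Under (F2), use instead

$$2(S_x^*S_{\pm y}+S_{-x}^*S_{\mp y})=M_x^*M_y\pm D_x^*D_y,\qquad x,y>0.$$

Pairs with one zero entry are counted by subtraction from the counts at lag zero. Finally, $(X_0,X_\ell)$ has characteristic function $\prod_j\phi(ua_j+va_{j+\ell})$. ∎

### A.2 Notation

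Normalise so that $\max|a_j|=\max|b_j|=1$. After multiplying both processes by a small constant, the characteristic functions of $\varepsilon_0$ and $\eta_0$ have no zeros in $[-1,1]$. Write their logarithms as $f_0+\imath f_1$ and $h_0+\imath h_1$. All four functions are $O(|t|^\nu)$.

Throughout, $e\in\{0,1\}$ denotes a parity. Put

$$\mathbb H=\{s:\operatorname{Re}s>\kappa\},\quad [x]^s_e=|x|^s\operatorname{sgn}(x)^e,\quad \gamma_0(s)=\sin\tfrac{\pi s}2,\quad\gamma_1(s)=\cos\tfrac{\pi s}2,$$

with $[0]^s_e=0$. At a pole of a pair of meromorphic functions, the *leading coefficients* are the first non-zero vector in the Laurent expansion of the pair.

**Combs.** A *comb* is a measure $m=\sum c_n\delta_{x_n}$ on $(0,\infty)$ with integer weights and $\sum|c_n|x_n^\kappa<\infty$. Combs form a commutative ring under multiplicative convolution $\star$. For a continuous function $p(t)=O(t^\nu)$, define

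$$(m\star p)(t)=\sum c_np(x_nt),\qquad \hat m(s)=\sum c_nx_n^s,\qquad \tilde p(s)=\int_0^1p(t)t^{-s-1}dt\quad(\operatorname{Re}s<\nu).$$

We say that $m$ *annihilates* $p$ if $m\star p=0$ for all small $t>0$.

For an index $\iota=(u,v,\ell)$, let $m^{a,e}_\iota$ be the comb with $\hat m^{a,e}_\iota(s)=\sum_j[ua_j+va_{j+\ell}]_e^s$. Taking logarithms of the joint characteristic functions, invisibility gives

$$m^{a,e}_\iota\star f_e=m^{b,e}_\iota\star h_e\quad\text{near zero, for every }\iota. \tag{A.1}$$

Consequently, each determinant

$$m^{a,e}_\iota\star m^{b,e}_{\iota'}-m^{a,e}_{\iota'}\star m^{b,e}_\iota \tag{A.2}$$

annihilates both $f_e$ and $h_e$.

**Graphs of filters.** Let $\Lambda\subset(0,\infty)$ be a countable multiplicative group containing all non-zero $|a_j|$ and $|b_j|$. Write $\mathbb G=\mathbb Z\times\Lambda$ multiplicatively, with $z=(1,1)$ and $|(j,c)|=c$. Products of functions on $\mathbb G$ are convolutions. Define

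$$A_e=\sum_{j:\,a_j\ne0}\operatorname{sgn}(a_j)^e\,\delta_{(j,|a_j|)},$$

and define $B_e$ likewise. For $s\in\mathbb C$, put $E^{[s]}(g)=E(g^{-1})|g|^{-s}$. This is an involutive automorphism of the group algebra $\mathbb C[\mathbb G]$.

Let $\mathcal E$ consist of the functions $E$ with $\sum|E(g)|^2|g|^\kappa<\infty$ whose support meets each set $\{|g|\ge c\}$, $c>0$, in finitely many points. It contains $A_e$ and $B_e$. For $\operatorname{Re}s\ge\kappa/2$, the transform

$$\hat E(s,\omega)=\sum_gE(g)|g|^s\omega(g)$$

exists in $L^2$ of the compact dual group of $\mathbb G$.

Let $E,F\in\mathcal E$ and $\kappa/2\le\sigma\le\operatorname{Re}s-\kappa/2$. The numbers $(EF^{[s]})(g)|g|^\sigma$ are the Fourier coefficients of the integrable function $\hat E(\sigma,\omega)\hat F(s-\sigma,\bar\omega)$. By Lemma B.4, the transform of a non-zero element of $\mathcal E$ is non-zero almost everywhere. Thus products of non-zero elements are non-zero, and non-zero factors may be cancelled.

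**The link between the two.** For $c\ne0$, put $n_e^a(s;\ell,c)=\sum_{j:\,a_{j+\ell}=ca_j}[a_j]_e^s$. If $e\equiv e_1+e_2 \pmod 2$, then

$$(A_{e_2}A_{e_1}^{[s]})(\ell,c)=n^a_e(s;\ell,c)+(-1)^{e_2}n^a_e(s;\ell,-c). \tag{A.3}$$

Suppose that $m^{a,e}_\iota\star p=m^{b,e}_\iota\star q$ near zero for every $\iota$, and that a non-zero comb annihilates $p$ and $q$. Lemmas B.1 and B.2, applied to the vectors $(a_j,a_{j+\ell})$ and $(b_j,b_{j+\ell})$, show that $\tilde p,\tilde q$ are meromorphic and that

$$\gamma_e(s)\{\tilde p(s)n^a_e(s;\ell,c)-\tilde q(s)n^b_e(s;\ell,c)\}\ \text{ is holomorphic on }\mathbb H. \tag{A.4}$$

### A.3 Proof of Theorem 1

Sufficiency follows from Lemma 1. For necessity, Step 1 eliminates the innovations, Step 2 identifies the filters, and Steps 3 and 4 identify the innovation law.

**Step 1.** We find a real $\alpha>\kappa$ and a constant $C>0$ such that

$$n_0^a(\alpha;\ell,c)=C\,n_0^b(\alpha;\ell,c)\quad\text{for all }\ell,c. \tag{A.5}$$

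*Case I: all determinants (A.2) with $e=0$ vanish.* Taking $\iota'=(1,0,0)$ gives

$$\hat m_\iota^{a,0}(s)\sum|b_j|^s=\hat m_\iota^{b,0}(s)\sum|a_j|^s.$$

Divide by $s-\alpha$ and apply Lemma B.2. This proves (A.5) for every real $\alpha>\kappa$ that is not an even integer, with $C$ depending on $\alpha$.

*Case II: some determinant is non-zero.* Then (A.4) holds for $(p,q)=(f_0,h_0)$. By Lemma B.3, the pair $\gamma_0(\tilde f_0,\tilde h_0)$ has a real pole $\alpha$. Its leading coefficients satisfy $\beta n_0^a(\alpha;\cdot)=\beta'n_0^b(\alpha;\cdot)$. Evaluation at $(\ell,c)=(0,1)$ shows that both are non-zero and that $C=\beta'/\beta>0$.

In both cases, (A.3) gives $A_eA_e^{[\alpha]}=CB_eB_e^{[\alpha]}$ for $e=0,1$.

**Step 2.** Fix $e$. Lemma B.5 provides non-zero coprime $V,W\in\mathbb Z[\mathbb G]$ with

$$A_eW=B_eV,\qquad VV^{[\alpha]}=C\,WW^{[\alpha]}. \tag{A.6}$$

Order $\mathbb G$ by decreasing $|g|$, breaking ties by increasing $j$. Let $v_-,v_+$ be the coefficients of $V$ at the least and greatest points of its support, and define $w_-,w_+$ likewise. Comparing least points in (A.6) shows that $\max|g|$ is the same on the supports of $V$ and $W$. We normalise it to one.

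Let $r=\min\{|g|:V(g)\ne0\}$, and call $V$ *flat* if $r=1$.

Suppose that $VV^{[s]}$ and $WW^{[s]}$ are proportional for some $s\in\mathbb C$. By coprimality, $W$ and $V^{[s]}$ divide one another. Hence, for a scalar $\lambda$ and some $g_*\in\mathbb G$,

$$W=\lambda g_*V^{[s]},\qquad |g_*|=r,\qquad r^s=\vartheta:=\frac{v_-w_-}{v_+w_+}. \tag{A.7}$$

The last equality follows from $w_-=\lambda r^sv_+$ and $w_+=\lambda v_-$. In particular, $\vartheta=r^\alpha$. We claim that

$$r<1\quad\Longrightarrow\quad f_0(rt)-r^\alpha f_0(t)\text{ is a polynomial near zero.} \tag{A.8}$$

Let $r<1$. For all $s\in\mathbb H$ we have

$$A_eA_e^{[s]}WW^{[s]}=B_eB_e^{[s]}VV^{[s]}.$$

In Case I this would give $r^s=\vartheta$ on a real interval, so Case II holds. By (A.3) and (A.4), the product $K(s)B_eB_e^{[s]}$ has holomorphic coefficients on $\mathbb H$, where

$$K(s)=\gamma_0(s)\{\tilde f_0(s)VV^{[s]}-\tilde h_0(s)WW^{[s]}\}.$$

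The function $K$ is supported in a fixed finite set. At a pole $s_1$, its leading coefficient would have zero product with $B_eB_e^{[s_1]}$, which is impossible. Thus $K$ is holomorphic. By (A.7), every pole $s_1$ of $\gamma_0(\tilde f_0,\tilde h_0)$ satisfies $r^{s_1}=\vartheta$.

These poles are simple. Otherwise

$$VV^{[s]}-\chi(s)WW^{[s]}=O\{(s-s_1)^2\},$$

where $\chi=\tilde h_0/\tilde f_0$ is holomorphic and non-zero at $s_1$. Put $\dot V(g)=V(g)\log|g|$. Logarithmic differentiation at $s_1$, followed by the involution, gives $\dot V/V-\dot W/W=\chi'(s_1)/\chi(s_1)$. By coprimality, $V$ divides $\dot V$. The support of $\dot V$ lies in that of $V$, so the quotient is a scalar. Then $V$ is flat, a contradiction.

Now $p(t)=f_0(rt)-\vartheta f_0(t)$ is annihilated by a non-zero comb, and $\tilde p-(r^s-\vartheta)\tilde f_0$ is entire. Therefore $\gamma_0\tilde p$ has no poles. By Lemma B.1(ii), $p$ is an even polynomial near zero. This proves (A.8).

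By Assumption 3, $V$ is flat for both parities. Then $V$ and $W$ are Laurent polynomials in $z$, and $\Theta_e=W/V=\lambda z^kV^*/V$ with $\lambda^2=1/C$. Reading (A.6) at each level gives $M_c^b=\Theta_0M_c^a$ and $D_c^b=\Theta_1D_c^a$.

Let $N_a,N_b$ be the numbers of coefficients of modulus one. Evaluating $|M_1^a|^2=C|M_1^b|^2$ at $z=1$ gives $N_a^2=CN_b^2$. Integrating it over the circle gives $N_a=CN_b$. Hence $C=1$, and (F2) holds. This argument for $C=1$ needs flatness only for $e=0$, and Assumption 3 is not used again.

**Step 3.** By Lemma 1, $m_\iota^{a,0}=m_\iota^{b,0}$. Thus (A.4) applies to $(p,q)=(f_0-h_0,0)$. Since $A_0A_0^{[s]}\ne0$ throughout $\mathbb H$, the function $\gamma_0\tilde p$ has no poles. So $p$ is a polynomial near zero. The identity $\sum_jp(|a_j|t)=0$ forces all its coefficients to vanish. Hence $f_0=h_0$ near zero.

**Step 4.** Let $\beta,\beta'\in\mathbb C$ satisfy $\beta\Theta_0\ne\beta'\Theta_1$ as rational functions. We need two facts.

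1. For every $s\in\mathbb H$, we have $\beta A_1A_0^{[s]}\ne\beta'B_1B_0^{[s]}$.
2. For every odd $k\ge3$, some $\iota$ satisfies $\beta\hat m_\iota^{a,1}(k)\ne\beta'\hat m_\iota^{b,1}(k)$.

For the first, the transform of $B_1B_0^{[s]}$ is $\Theta_1/\Theta_0$ times that of $A_1A_0^{[s]}$, which is non-zero almost everywhere.

For the second, note that $\hat m_\iota^{a,1}(k)=\sum_j(ua_j+va_{j+\ell})^k$. Its coefficient of $u^{k-1}v$ is the $\ell$-th Fourier coefficient of

$$k\Big(\sum a_jz^j\Big)\Big(\sum|a_j|^{k-1}z^{-j}\Big).$$

By Assumption 2(ii), this function is non-zero on a set of positive measure. Passing from $a$ to $b$ multiplies it by $\Theta_1/\Theta_0$, and the second fact follows.

If $\Theta_1/\Theta_0$ is constant, it equals $\pm1$, and rescaling by a sign gives (F1). In this case put $(p,q)=(f_1-h_1,0)$. By the second fact with $\beta'=0$, some $m_\iota^{a,1}$ is non-zero, and it annihilates $p$.

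If the ratio is not constant, put $(p,q)=(f_1,h_1)$. By the second fact, the families $\hat m_\iota^{a,1}(3)$ and $\hat m_\iota^{b,1}(3)$ are linearly independent. So some determinant (A.2) with $e=1$ is non-zero.

In both cases (A.4) applies, and any leading coefficients satisfy $\beta\Theta_0\ne\beta'\Theta_1$. The first fact excludes poles of $\gamma_1(\tilde p,\tilde q)$. Hence $\tilde p,\tilde q$ have at most simple poles at odd integers. The second fact and Lemma B.1(i) exclude those at $k\ge3$. By Lemma B.1(ii), $p(t)=\mu t$ and $q(t)=\mu't$ near zero. Both constants vanish if $\nu>1$.

The characteristic functions of $\varepsilon_0-\mu$ and $\eta_0-\mu'$ therefore agree near zero. In the non-constant case, they also agree there with that of $\mu-\varepsilon_0$.

If $\varepsilon_0$ has an exponential moment, these local identities give equality in law (Lukacs, 1970, Chapter 7). If instead $\phi$ has no zeros, neither do the characteristic functions of $X_0$, $Y_0$ and $\eta_0$. Then (A.1) holds for all $t>0$. Lemma B.1(iii), applied to $f_0-h_0$, $p-\mu t$ and $q-\mu't$, extends the identities to the whole line.

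Finally, Lemma 1 gives $X_0-\sum\mu a_j\overset d=Y_0-\sum\mu'b_j$. Since $X_0\overset d=Y_0$, the two constants agree. ∎

### A.4 Proof of Corollary 1

Fix an attained modulus $c>0$. In lowest terms, the denominators of $\Theta_0$ and $\Theta_1$ divide the non-zero polynomials $M^a_c$ and $D^a_c$, respectively. Each flip is determined by its denominator up to a signed power of $z$. The two powers are linked because $M^b_c$ and $D^b_c$ have the same support. This leaves finitely many $b$ up to translation, and so finitely many laws of $Y$.

Under criterion 1, both denominators are monomials, so $b$ is a translate of $\pm a$. Under criterion 2, the transfer functions are outer with equal modulus, so $b=\pm a$. The minus sign gives $\Theta_1=-\Theta_0$. It can therefore occur only for symmetric innovations, where it does not affect the law. ∎

### A.5 Proof of Theorem 2

Steps 1 and 2 above give (A.6)–(A.8) without Assumption 3. For $e=0$, Lemma B.6 shows that $v_\pm,w_\pm\in\{1,-1\}$. Hence $r^\alpha=1$ and $V$ is flat. This proves (b), and also $C=1$.

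If $V$ is also flat for $e=1$, Steps 3 and 4 give the condition in Theorem 1. This is always so when $a$ has finite support. Indeed, $b$ then has finite support by (b), so $V$ divides $A_1$ and $W$ divides $B_1$ in $\mathbb Z[\mathbb G]$. Again $v_\pm,w_\pm\in\{1,-1\}$.

Suppose now that $r<1$ for $e=1$. From (A.6) and (A.7), we have $\lambda^2r^\alpha=1$ and $\lambda=w_+/v_-$. Lemma B.6 gives $|\lambda|\in\{1/2,1,2\}$. Therefore $|\lambda|=2$ and $r^\alpha=1/4$. With $\rho=\sqrt r$, (A.8) proves (a).

For $g$ in the support of $V$,

$$W(g_*g^{-1})=\pm2V(g)|g|^\alpha,$$

so $|g|^\alpha$ is rational. Consider the convex hull of this support in $\mathbb G\otimes\mathbb Q$. Each vertex is the least point for some translation-invariant total order, and $g\mapsto g_*g^{-1}$ maps these vertices to those for $W$. By Lemma B.6, $|g|^\alpha$ is an integer power of 2 at each vertex.

Every support point is a rational convex combination of vertices. Thus $|g|^\alpha$ is both rational and a rational power of 2, and it lies in $[1/4,1]$. It must be $1$, $1/2$ or $1/4$.

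Enlarge $\Lambda$ to contain $\rho$, and put $\tau=(0,\rho)$. Since $W=\pm2z^k\tau^2V^{[\alpha]}$ has integer coefficients, we obtain

$$V=V_0+V_1\tau+2V_2\tau^2,\qquad W=\pm z^k(V_2^*+V_1^*\tau+2V_0^*\tau^2), \tag{A.9}$$

with integer Laurent polynomials $V_i$. Reading $B_1V=A_1W$ at level $c$ gives (c).

It remains to treat symmetric $\alpha$-stable innovations. Here (a) forces $\rho=2^{-1/\alpha}$, while (F2) implies (b) and (c) with $V_0=V_2=0$. By (b), $\sum|a_j|^\alpha=\sum|b_j|^\alpha$. Equality of the marginals then gives $\varepsilon_0\overset d=\eta_0$.

Conversely, (A.9) with $\rho^\alpha=1/2$ implies $VV^{[\alpha]}=WW^{[\alpha]}$. Thus (b) and (c) give $A_eA_e^{[\alpha]}=B_eB_e^{[\alpha]}$ for both parities, which is (A.5) with $C=1$. Invisibility follows from

$$\sum_j|ua_j+va_{j+\ell}|^\alpha=(|u|^\alpha+|v|^\alpha)\sum_j|a_j|^\alpha+\sum_{c\ne0}n_0^a(\alpha;\ell,c)\left(|u+cv|^\alpha-|u|^\alpha-|cv|^\alpha\right).$$

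∎

### A.6 Proof of Theorem 3

After translation and rescaling, assume that $a_0=b_0=1$ is the first coefficient of modulus one in each filter. Lemma B.2 holds in every dimension, so Step 1 applies unchanged to the vectors $(a_j,a_{j+k},a_{j+\ell})$. It gives $\alpha>\kappa$ and $C>0$ such that

$$\sum_{j:\,a_{j+k}=c'a_j,\ a_{j+\ell}=ca_j}|a_j|^\alpha=C\sum_{j:\,b_{j+k}=c'b_j,\ b_{j+\ell}=cb_j}|b_j|^\alpha$$

for all $k,\ell$ and all $c,c'\ne0$.

Fix $(k,c')$. Let $A'$ be the restriction of $A_0$ to those $j$ with $a_{j+k}=c'a_j$, and define $B'$ likewise. Then

$$A_0(A')^{[\alpha]}=CB_0(B')^{[\alpha]},\qquad A_0A_0^{[\alpha]}=CB_0B_0^{[\alpha]}.$$

Dividing the transforms at $\alpha/2$ gives $A'B_0=B'A_0$.

In the order of Step 2, the identity of $\mathbb G$ is the least point of the supports of $A_0$ and $B_0$. Comparing coefficients at the identity shows that $a_k=c'$ if and only if $b_k=c'$. Hence $a=b$. Under Assumption 2, Steps 3 and 4 with $\Theta_0=\Theta_1=1$ complete the proof. ∎

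## B Supporting lemmas

### B.1 For Theorem 1

**Lemma B.1.** Let $m,m'$ be combs, and let $p,q$ be continuous and $O(t^\nu)$ on $(0,1]$.

(i) If $m\star p=m'\star q$ near zero, then $\hat m\tilde p-\hat m'\tilde q$ extends holomorphically to $\mathbb H$.

(ii) If $m\ne0$ annihilates $p$, then $\tilde p$ extends meromorphically to $\mathbb C$. If all its poles are simple and lie at integers, then $p(t)=\sum c_kt^k$ for small $t>0$, a finite sum over the poles $k$.

(iii) If $m\ne0$, $m\star p=0$ on $(0,\infty)$ and $p=0$ near zero, then $p=0$ on $(0,\infty)$.

*Proof.* (i) Extend $p,q$ by zero beyond one. The function $R=m\star p-m'\star q$ vanishes near zero and is $O(t^\kappa)$. So $\int_0^\infty R(t)t^{-s-1}dt$ is holomorphic on $\mathbb H$. By Fubini's theorem, it equals $\hat m\tilde p-\hat m'\tilde q$ for $\kappa<\operatorname{Re}s<\nu$.

(ii) By (i), $\tilde p$ is meromorphic, with poles only at zeros of $\hat m$. Dilate $m$ so that its largest atom is at one. Then $|\hat m(s)|\ge1/2$ on some half-plane $\operatorname{Re}s\ge\sigma_1$, so there are finitely many integer poles. For each pole $k$, the function $t^k$ is annihilated by $m$ and has transform $1/(k-s)$. Subtracting such terms, we may assume that $\tilde p$ is entire. Dilating $t$, we may also assume that $m\star p=0$ on $(0,1]$.

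The proof of (i) now bounds $|\hat m\tilde p|$ by a constant times $1/(\operatorname{Re}s-\kappa)$. Thus $\tilde p$ is bounded for $\operatorname{Re}s\ge\sigma_1$ and tends to zero as $s\to+\infty$. It is also bounded for $\operatorname{Re}s\le(\kappa+\nu)/2$.

Suppose that $|\tilde p(s_n)|\to\infty$ in the remaining strip. Along a subsequence, $\operatorname{Re}s_n\to\sigma$, and by Montel's theorem $\hat m(\cdot+\imath\operatorname{Im}s_n)$ converges locally uniformly on $\mathbb H$. The limit is not identically zero, so it has no zeros on some small circle about $\sigma$. The maximum principle on the translated circles then bounds $\tilde p(s_n)$, a contradiction. Liouville's theorem gives $\tilde p=0$, and so $p=0$.

(iii) Let the largest atom be at one and all others be at most $x<1$. If $p=0$ on $(0,T)$, the equation gives $p=0$ on $(0,T/x)$. Iterate. ∎

**Lemma B.2.** Let $x_n,y_n\in\mathbb R^k\setminus\{0\}$ satisfy $\sum\|x_n\|^\kappa+\sum\|y_n\|^\kappa<\infty$. Let $F,G$ be meromorphic near $s_1\in\mathbb H$. Suppose that

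$$F(s)\sum_n[\langle\xi,x_n\rangle]_e^s-G(s)\sum_n[\langle\xi,y_n\rangle]_e^s$$

is holomorphic at $s_1$ for every $\xi$. Then, for every $\theta\ne0$, so is

$$\gamma_e(s)\Big\{F(s)\sum_{n:\,x_n=\lambda_n\theta}[\lambda_n]_e^s-G(s)\sum_{n:\,y_n=\lambda_n\theta}[\lambda_n]_e^s\Big\}.$$

*Proof.* Let $\varphi(y)=\int\check\varphi(\xi)e^{\imath\langle\xi,y\rangle}d\xi$ be smooth with compact support in $\mathbb R^k\setminus\{0\}$. The one-dimensional Fourier transform of $[t]_e^s$ (Gel'fand and Shilov, 1964, Chapter II) gives

$$\int[\langle\xi,x\rangle]_e^s\check\varphi(\xi)\,d\xi=C_e\Gamma(s+1)\gamma_e(s)\int_{\mathbb R}\varphi(tx)[t]_e^{-s-1}dt,$$

with a constant $C_e\ne0$.

Multiply the function in the hypothesis by $(s-s_1)^i/\Gamma(s+1)$, where $i\ge0$ is an integer. Integrate around a small circle about $s_1$, and then against $\check\varphi$. The result is zero.

By the formula, this result is the integral of $\varphi$ against a sum of measures carried by the lines $\mathbb Rx_n$ and $\mathbb Ry_n$. The sum converges in total variation on compact subsets of $\mathbb R^k\setminus\{0\}$, because $\operatorname{Re}s>\kappa$. It is therefore the zero measure, and so is its restriction to $\mathbb R\theta\setminus\{0\}$.

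That restriction has a continuous density. Up to a non-zero constant, its value at $\theta$ is the contour integral of $(s-s_1)^i$ times the function in the conclusion. All Laurent coefficients of negative order thus vanish. ∎

**Lemma B.3.** Under Assumption 1, if a non-zero comb annihilates $f_0$, then $\gamma_0\tilde f_0$ has a real pole $\alpha\ge\nu$.

*Proof.* Let $Z=\varepsilon_0-\varepsilon_1$, with characteristic function $\varphi=|\phi|^2$, and put $\alpha=\sup\{s:\mathbb E|Z|^s<\infty\}$.

If $\alpha=\infty$, then $f_0$ is smooth, and Taylor's formula shows that $\tilde f_0$ has only simple poles at integers. By Lemma B.1(ii), $\varphi$ is the exponential of a polynomial near zero, and hence everywhere. The theorems of Marcinkiewicz and Cramér then make $\varepsilon_0$ Gaussian or constant. So $\alpha<\infty$.

Choose $\beta\in(\alpha-\nu,\alpha)$. Then $\varphi-1=P+O(t^\beta)$ for an even polynomial $P$ with $P(0)=0$. Both $\varphi-1$ and $P$ are $O(t^\nu)$, and $\log(1+y)-y$ has derivative $O(y)$. Therefore

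$$2f_0-(\varphi-1)=Q+O(t^{\beta+\nu})$$

for an even polynomial $Q$ with $Q(0)=0$. For $0<\operatorname{Re}s<\nu$, we also have

$$\int_0^\infty\{\varphi(t)-1\}t^{-s-1}dt=-\frac{\pi\,\mathbb E|Z|^s}{2\Gamma(s+1)\gamma_0(s)}.$$

It follows that $2\gamma_0\tilde f_0+\pi\mathbb E|Z|^s/\{2\Gamma(s+1)\}$ extends holomorphically to $0<\operatorname{Re}s<\beta+\nu$.

The Laplace transform of a positive measure is singular at its abscissa of convergence (Widder, 1941, Chapter II, Section 5). So $\mathbb E|Z|^s$ is singular at $\alpha$, and the meromorphic function $\gamma_0\tilde f_0$ has a pole there. ∎

The next lemma is a form of Jensen's inequality on compact groups; compare Helson and Lowdenslager (1958).

**Lemma B.4.** For non-zero $E\in\mathcal E$, let $c_E=\max\{|g|:E(g)\ne0\}$ and $J_E(\sigma)=\int\log|\hat E(\sigma,\omega)|\,d\omega$. Then $J_E(\sigma)-\sigma\log c_E$ is finite and non-increasing on $[\kappa/2,\infty)$. In particular, $\hat E(s,\cdot)\ne0$ almost everywhere when $\operatorname{Re}s\ge\kappa/2$.

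*Proof.* Translate $E$ so that $c_E=1$. For $\delta>0$, put $J^\delta_E(\sigma)=\int\log\max(|\hat E(\sigma,\omega)|,\delta)\,d\omega$.

If $E$ has finite support, the integrand is bounded and subharmonic in $s$ on each right half-plane, so it is at most its Poisson integral. An imaginary shift of $s$ is a translation of $\omega$. Integration over $\omega$ thus shows that $J_E^\delta$ is non-increasing. This extends to $\mathcal E$ by approximation in $L^2$.

As $\sigma\to\infty$, $\hat E(\sigma,\cdot)$ converges in $L^2$ to a non-zero Laurent polynomial $P$ in $z$. Hence $J_E^\delta(\sigma)\ge\int\log|P|>-\infty$. Let $\delta\downarrow0$. ∎

**Lemma B.5.** Write $A=A_e$ and $B=B_e$. Suppose that $AA^{[\alpha]}=CBB^{[\alpha]}$ with $\alpha>\kappa$ and $C>0$. Then (A.6) holds for some non-zero $V,W\in\mathbb Z[\mathbb G]$. They can be chosen coprime, meaning that in both $\mathbb Z[\mathbb G]$ and $\mathbb C[\mathbb G]$, the relation $V\mid WF$ implies $V\mid F$, and $W\mid VF$ implies $W\mid F$.

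*Proof.* We construct a Padé-type approximation by the usual Følner dimension count, and then show that it is exact.

Fix $R>1$. Let $K$ be the finite set of support points of $A$ or $B$ with $|g|\ge R^{-3}$. A large box $Q$ in the free abelian group generated by $K$ satisfies $\#(QK)<\frac43\#Q$. For $y>0$, put

$$Q_y=\{g\in Q:yR^{-2}\le|g|\le y\},\qquad Q'_y=\{g\in QK:yR^{-3}\le|g|\le y\}.$$

Then

$$\int_0^\infty(2\#Q_y-\#Q_y')\,\frac{dy}y=\{4\#Q-3\#(QK)\}\log R>0,$$

so $2\#Q_y>\#Q_y'$ for some $y$. There are therefore integer-valued $V,W$ supported in $Q_y$, not both zero, such that $E=AW-BV$ vanishes on $Q_y'$. Any support point of $E$ with $|g|\ge yR^{-3}$ would lie in $Q_y'$, so there is none.

Suppose that $E\ne0$, and put $F=CBW^{[\alpha]}-AV^{[\alpha]}\in\mathcal E$. The hypothesis gives $EA^{[\alpha]}=BF^{[\alpha]}$, so $F\ne0$. Moreover, $c_E\le yR^{-3}$ and $c_F\le R^2/y$. For $\kappa/2\le\sigma\le\alpha-\kappa/2$,

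$$J_E(\sigma)+J_A(\alpha-\sigma)=J_B(\sigma)+J_F(\alpha-\sigma).$$

Write $\Delta_E=J_E(\kappa/2)-J_E(\alpha-\kappa/2)$. Subtracting the identities at the two endpoints and using Lemma B.4 gives

$$\Delta_A+\Delta_B=\Delta_E+\Delta_F\ge(\alpha-\kappa)\log\frac1{c_Ec_F}\ge(\alpha-\kappa)\log R.$$

The left side is finite and does not depend on $R$. Hence $E=0$ for large $R$, and then both $V$ and $W$ are non-zero.

Their supports generate a free abelian group of finite rank, whose integer group ring has unique factorisation. Cancel their greatest common divisor there. Coprimality persists over $\mathbb C$, and extends to $\mathbb G$ coset by coset. Finally, cancelling $BB^{[\alpha]}$ in $AA^{[\alpha]}WW^{[\alpha]}=BB^{[\alpha]}VV^{[\alpha]}$ gives the second identity in (A.6). ∎

### B.2 For Theorem 2

**Lemma B.6.** Let $a,b$ be causal, and let $A_eW=B_eV$ with non-zero coprime $V,W\in\mathbb Z[\mathbb G]$. Fix any translation-invariant total order on $\mathbb G$. The coefficients of $V$ and $W$ at the least points of their supports have modulus one if $e=0$, and at most two if $e=1$.

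Reversing the order gives the same conclusion for the greatest points.

*Proof.* We first replace the tails of the filters by geometric sequences, while preserving the relation. The new sequences need not be summable.

Let $\mathbb U$ be the group $\Lambda$ if $e=0$, and $\pm\Lambda$ if $e=1$, regarded as units of $\mathbb Z[\Lambda]$. Write $A_e=\sum y_{(j,1)}z^j$ and $B_e=\sum y_{(j,2)}z^j$, with $y_i\in\mathbb U\cup\{0\}$ for $i\in I=\mathbb Z\times\{1,2\}$. For some window $J=\{0,\ldots,d\}\times\{1,2\}$ and fixed $c_i\in\mathbb Z[\Lambda]$, the relation reads

$$\sum_{i\in J}c_i\,y_{n+i}=0\quad\text{for all }n\in\mathbb Z. \tag{B.1}$$

*Limiting patterns.* Record the ratios $y_i/y_{i'}$, assigning the value $\infty$ if either entry is zero. This gives a point of the compact metrisable space $(\mathbb U\cup\{\infty\})^{I\times I}$, where the discrete group $\mathbb U$ is compactified by one point. Let $\Omega$ be the set of limit points of its shifts as $n\to+\infty$. It is non-empty, compact and shift invariant.

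For $\pi\in\Omega$, call $i$ *live* if $\pi(i,i)=1$. Finiteness of $\pi(i,i')$ is an equivalence relation on the live indices, and the ratios multiply consistently within each class. Say that a family $(x_i)$ *follows* $\pi$ if

- $x_i\in\mathbb U$ at live indices and $x_i=0$ elsewhere, and
- $x_i=\pi(i,i')x_{i'}$ whenever $i$ and $i'$ are equivalent.

Along a sequence of shifts converging to $\pi$, the actual windows $(y_{n+i})_{i\in J}$ eventually follow $\pi$. Ratios between different classes leave every finite subset of $\mathbb U$. The contributions of different classes to (B.1) therefore eventually have disjoint supports in $\Lambda$, so each contribution vanishes. Consequently, every family following $\pi$ satisfies (B.1) on $J$. By shift invariance, this also holds on any translate of $J$.

*A geometric continuation.* The space $\Omega$ carries a shift-invariant probability measure, and restrictions to $J\times J$ take countably many values. By Poincaré recurrence, there are $\pi\in\Omega$ and $N>d$ such that $\pi$ and its shift by $N$ agree on $J\times J$.

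Choose a large $n$ whose actual window follows $\pi$, and keep both filters up to time $n+d$. Extend this window to the block $\{0,\ldots,N+d\}\times\{1,2\}$ so that it follows $\pi$. Classes meeting $J$ are determined by the window. In every other class, assign the value one to a fixed representative. The last window of the block, shifted back, again follows $\pi$. We can therefore repeat the same rule indefinitely.

This produces non-zero causal series $A',B'$, with entries in $\mathbb U\cup\{0\}$, such that $A'W=B'V$.

Under the rule, each entry of a block is either a constant or a fixed multiple of one specified entry of its first window. The orbits of a self-map of a finite set are eventually periodic. Hence, for some $L\geq1$, each of $A',B'$ is eventually zero or geometric along every residue class modulo $L$. Doubling $L$ makes the ratios positive. Thus $A'$ is a finitely supported function plus rays

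$$\pm g(1+\zeta+\zeta^2+\cdots),\qquad \zeta\in\{L\}\times\Lambda,$$

with at most one ray in each residue class. The same holds for $B'$. All signs are positive if $e=0$.

*Divisibility.* Let $\Pi$ be the product of the factors $1-\zeta$ over all rays of $A'$ and $B'$. Then $\Pi A'$ and $\Pi B'$ have finite support. They are non-zero because $\mathbb Z[\Lambda][[z]]$ is an integral domain. By coprimality, $V$ divides $\Pi A'$ in $\mathbb Z[\mathbb G]$.

For each ray of $A'$ that decreases in the given order, subtract the full line $\pm g\sum_{k\in\mathbb Z}\zeta^k$. The resulting function $A''$ has well-ordered support, and $\Pi A''=\Pi A'$. The subtracted lines lie in different residue classes. So $A''$ takes values in $\{0,\pm1\}$ if $e=0$, and in $\{0,\pm1,\pm2\}$ if $e=1$.

The coefficient of $\Pi$ at its least point is $\pm1$. Hence the coefficient of $\Pi A'$ at its least point equals that of $A''$ up to sign, and the corresponding coefficient of $V$ divides it. The same argument with $B'$ applies to $W$. ∎
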